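# The Complexity of Minimum Variance Resource Allocation: NP-Hardness and a Threshold at the Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer amount of resource is to be divided among activities with increasing linear profit functions, subject only to lower and upper bounds. All data are written in binary. It is known that the range of the profits can be minimized in polynomial time, and Katoh gave a fully polynomial time approximation scheme for their variance. We prove that minimizing the variance exactly is NP-hard, even in the apportionment of seats to states. The same holds for the variance of district sizes, the coefficient of variation, and the indices of Jain, Theil and Atkinson, when each state counts once.

We then show that the variance lies at a threshold. For a fixed rational $p\ge1$, consider the sum of the $p$-th powers of the absolute deviations of the profits from their best center. Minimizing it is NP-hard for $p\le2$. For every $p>2$, a list containing an optimal allocation can be computed in quasi-polynomial time. This solves the problem exactly for integer $p$, and otherwise within relative error $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$. For $p=3$ no polynomial time algorithm exists unless $\mathrm{FPT}=\mathrm{W}[1]$.

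## 1 Introduction

Fair division of a discrete resource has been studied as an optimization problem at least since the work of Burt and Harris [3] on apportionment. In the basic model, a set $E$ of $n\ge2$ activities has the nonempty set of feasible allocations

$$(1)\qquad S=\Big\{x\in \mathbb Z^E \;\Big|\; \sum_{e\in E}x(e)=c,\ \ l\le x\le u\Big\},$$

where $c,l,u$ are integral. Activity $e$ earns the profit

$$(2)\qquad h_e(x(e))=a_ex(e)+b_e,$$

where $a_e>0$ and $b_e$ are rational. We write $h(x)$ for the vector of profits and $L$ for the binary length of the input. An *apportionment instance* has $b_e=0$, $l(e)=1$ and $u(e)=c$ for all $e$. After a common scaling, $1/a_e$ is then the integer population of state $e$, and $h_e$ is its number of seats per capita.

The range of $h(x)$ can be minimized in polynomial time, as shown by Katoh, Ibaraki and Mine [13] and by Fujishige, Katoh and Ichimori [7]. Katoh [12] (see also [11]) studied the variance

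$$(3)\qquad \mathrm{var}(x)=\sum_{e\in E}\Big[h_e(x(e))-\frac1n\sum_{f\in E}h_f(x(f))\Big]^2 .$$

He obtained a pseudopolynomial algorithm, and an $\epsilon$-approximation scheme with running time $L^{O(1)}\epsilon^{-1/2}$. He expected a polynomial time exact algorithm to be difficult to find. To our knowledge, neither such an algorithm nor a hardness proof has been given for (1)–(3).

We settle this question, and locate the variance within the family

$$(4)\qquad P_p:\ \text{minimize}\ \Big\{\sum_{e\in E}|h_e(x(e))-\mu|^p \;\Big|\; x\in S,\ \mu\in\mathbb R\Big\},$$

where $p\ge1$ is a fixed rational number. Problem $P_2$ is the minimum variance problem, and the minimum range problem corresponds to $p=\infty$.

We first prove that $P_2$ is NP-hard on apportionment instances (Theorem 5.1). The proof extends to two families of smooth inequality indices (Theorem 5.2). Thus the difficulty does not come from the particular formula (3). We then obtain the following classification, whose lower bounds also hold for apportionment instances.

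| Exponent | Complexity of $P_p$ | Source |
|---|---|---|
| $1\le p\le2$ | NP-hard | Theorems 5.1, 5.5 |
| $2<p<\infty$ | time $n^{O(\log L)}L^{O(1)}$ | Theorem 7.1 |
| $p=3$ | not polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$ | Theorem 5.4 |
| $p=\infty$ | polynomial | [7], [13] |

For nonintegral $p$, the second row refers to a list containing an optimal solution, whose members are then compared to any desired accuracy. We leave open whether the third row extends to other finite $p>2$. We also give conditional limits on approximation schemes for $P_2$ (Theorem 5.3), and solve $P_2$ exactly in polynomial time when the ratios of the slopes are polynomially bounded (Theorem 7.2).

The reason for the threshold is as follows. If one activity with a tiny slope absorbs the leftover resource, each of the others contributes a periodic function of $\mu$. The absorbing activity contributes a convex term that confines $\mu$. An activity of small slope $a$ changes the objective by about $a^p$, whereas moving $\mu$ through one of its periods costs about $a^2$. For $p<2$ the periodic terms dominate, and for $p>2$ the confinement dominates. For $p=2$ they have the same order, and our reduction rests on an exact cancellation between them.

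Several earlier works are related to ours. Hardness results for periodic objectives go back to Lagarias [14] on simultaneous Diophantine approximation; see also Eisenbrand and Rothvoß [5]. In those problems the parameter moves freely over an exponentially long interval. Our proof for $p<2$ restores this freedom and is in their spirit. The encoding of assignments by residues modulo primes is due to Stockmeyer and Meyer [17]. Sahraei and Gastpar [16] gave pseudopolynomial algorithms for lattice problems whose quadratic form, like (3), is diagonal minus low rank. Endriss [6] studied the complexity of inequality reduction for distinct goods, whereas our units are identical.

All our indices count each activity once, as in [12]. If states are weighted by population, the mean is fixed in advance, and the variance and the generalized entropy indices are minimized by divisor methods [1], [15]. Our algorithm uses the greedy characterization of separable convex allocation [11], a proximity argument of the kind in Hochbaum and Shanthikumar [10], and Katoh's idea [12] of starting from a minimum range solution.

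Section 2 fixes notation, and Section 3 relates $P_p$ to sums of periodic functions. Section 4 encodes constraints in such sums, and Section 5 derives the hardness results. Sections 6 and 7 develop and describe the algorithm.

## 2 Definitions and Basic Facts

For $y\in\mathbb R^n$, let $\rho(y)=\max_e y_e-\min_e y_e$ and $\sigma_p(y)=\min_\mu\|y-\mu\mathbf 1\|_p$. The value of $x$ in $P_p$ is $\sigma_p(h(x))^p$. Clearly

$$(5)\qquad \rho(y)/2\le\sigma_p(y)\le n^{1/p}\rho(y),\qquad |\sigma_p(y)-\sigma_p(y')|\le\|y-y'\|_p .$$

A feasible solution is *$\epsilon$-approximate* if its value is at most $1+\epsilon$ times the optimum.

The *wave* with period $a>0$ and offset $b$ is the function

$$W_{a,b}(\mu)=\min_{j\in\mathbb Z}|aj+b-\mu|.$$

A *wave sum* of exponent $p$ is a function

$$(6)\qquad F(\mu)=|\mu-b_0|^p+\sum_{e=1}^{n-1}W_{a_e,b_e}(\mu)^p$$

with rational data. Repeated waves are listed separately.

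A *constraint system of arity $w$* has $K$ variables with values in $\{0,\dots,B-1\}$ and $m\ge1$ constraints. Each constraint involves between 1 and $w$ variables and is given by a table. We denote by $U$ the least number of constraints violated by an assignment. For $B=w=2$, computing $U$ includes MAX CUT, which is NP-hard [8]. For $w=2$, testing $U=0$ includes testing a graph on $B$ vertices for a clique of size $K$, which is W[1]-complete with parameter $K$ [4].

## 3 Relationship between $P_p$ and Wave Sums

**Lemma 3.1** *Let $F$ be given by (6), let $\delta>0$ be rational, and let $R$ be the least positive integer bounding all $a_e$ and $|b_e|$. An integer $T_0\ge2R$ with the following property can be computed in polynomial time. For each integer $T\ge T_0$ one can construct, in time polynomial in the input length and $\log T$, an apportionment instance with $n$ activities such that*

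(i) *the optimal value of $P_p$ differs from $\min F$ by at most $\delta$, and*

(ii) *some feasible solution has all its profits in $[T-R,T+R]$.*

**Proof.** Put $a_0=0$, $a=\min_{e\ge1}a_e$ and $X=8n^2R/a$. Define

$$x^0(0)=T^2,\qquad x^0(e)=\Big\lceil\frac{T+b_e}{a_e}\Big\rceil\ \ (e\ge1),\qquad a'_e=\frac{T+b_e}{x^0(e)}\ \ (e\ge0).$$

The instance has slopes $a'_e$ and $c=\sum_e x^0(e)$. Then $x^0$ satisfies (ii). For $T\ge2R$ we have $|a'_e-a_e|\le2R^2/T$ for all $e$. Take $T$ so large that $a'_e\ge a/2$ for $e\ge1$ and $x^0(e)>X$ for all $e$.

For integer vectors $z$ with $\sum_e z_e=0$, let

$$Y(z)=(a_ez_e+b_e)_e,\qquad Y'(z)=(a'_ez_e+b_e)_e.$$

Since $Y$ does not depend on $z_0$, we have $\min_z\sigma_p(Y(z))^p=\min F$. The profit vector of $x^0+z$ is $T\mathbf 1+Y'(z)$.

At $z=0$ both vectors have $\sigma_p\le nR$. Suppose that one of them has $\sigma_p\le nR$ at some $z$, so that its range is at most $2nR$. Since $z$ has a nonpositive entry and a nonnegative entry, that vector has an entry at most $R$ and an entry at least $-R$. All its entries therefore lie in $[-3nR,3nR]$. This gives $|z_e|\le8nR/a$ for $e\ge1$, and hence $\|z\|_\infty\le X$.

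Thus both minima are attained with $\|z\|_\infty\le X$, where $x^0+z$ is feasible. By (5) they differ by at most $2nXR^2/T$. Their $p$-th powers differ by at most $2pnXR^2(nR)^{p-1}/T$. This is at most $\delta$ for all $T$ above a bound of polynomial length. $\square$

## 4 Encoding Constraints in Wave Sums

In this section $p\in\{2,3\}$. Put $\omega(a)=1$ if $p=2$, and $\omega(a)=3a$ if $p=3$. We call $\omega(a)W_{a,b}^2$ a *parabolic term*. Up to a known constant, such a term can be added to a wave sum of exponent $p$ by adding one or two waves. For $p=3$ this follows from

$$(7)\qquad W_{2a,\,b-a/2}^3+W_{2a,\,b+a/2}^3=a^3/4+3aW_{a,b}^2 .$$

Indeed, both sides have period $a$. At $\mu=b+\theta$ with $|\theta|\le a/2$, the left side is $(a/2+\theta)^3+(a/2-\theta)^3=a^3/4+3a\theta^2$.

The first lemma splits one parabola into several parabolas with equal minima. It is a truncated analogue of the multiplication formula for the second Bernoulli polynomial.

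**Lemma 4.1** *Let $N,r$ be positive integers and $a>0$. Put $s=a/(N+2r)$ and $\beta_j=(j-\frac12)s-\frac a2$. For $|\theta|\le a/2$,*

$$(8)\qquad N\theta^2+\sum_{j=1}^r\big[W_{a,\beta_j}(\theta)^2+W_{a,-\beta_j}(\theta)^2\big]=2\sum_{j=1}^r\beta_j^2+(N+2r)\min_{i\in\mathbb Z,\,|i|\le r}(\theta-is)^2 .$$

**Proof.** Both sides are continuous, even, and piecewise quadratic with leading coefficient $N+2r$. In $(-a/2,a/2)$ both have exactly the breakpoints $\pm(j-\frac12)s$, $1\le j\le r$. At each breakpoint the derivative drops by $2a$ on the left side of (8), and by $2(N+2r)s=2a$ on the right side. The difference of the two sides is therefore affine and even, hence constant. It vanishes at $\theta=0$. $\square$

The added waves are periodic, so they split all parabolas centered at multiples of $a$ at once. Repeating the step multiplies the number of minima.

**Lemma 4.2** *Let $2K+1<q_1<\dots<q_K=q$ be primes. One can construct a wave sum of exponent $p$ with $O(K^2q)$ waves, together with its minimum value, such that every vector of residues modulo $q_1,\dots,q_K$ is taken by some integer minimizer. The periods are integers and the offsets lie in $\frac12\mathbb Z$. They are bounded in absolute value by $(4K^2q)^K$ if $p=2$, and have $O(2^K\log q)$ bits if $p=3$. The time required is polynomial in the length of the output.*

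**Proof.** Let $N_0=1$. For $k=1,\dots,K$, consider the $K$ smallest odd integers that are at least $1+N_{k-1}^{p-1}/q_k$. Each $q_j$ divides at most one of them. Hence one of them is divisible by none of $q_1,\dots,q_{k-1}$; let $N_k$ be its product with $q_k$. Then $N_k$ is odd, and

$$(9)\qquad N_k=N_{k-1}^{p-1}+2r_k,\qquad q_k\le2r_k\le(2K+1)q_k$$

for an integer $r_k$. Put $s_k=N_{k+1}\cdots N_K$, so that $s_K=1$. Let $\Lambda_0=\{0\}$ and

$$\Lambda_k=\{t+is_k\mid t\in\Lambda_{k-1},\ i\in\mathbb Z,\ |i|\le r_k\}\subseteq s_k\mathbb Z .$$

We construct wave sums $F_k$ and constants $\gamma_k$ such that

$$(10)\qquad F_k(\mu)\ge\gamma_k+N_k^{p-1}\omega(s_k)W_{s_k,0}(\mu)^2\quad\text{for all }\mu,$$

with equality whenever $\mu$ is within $s_k/2$ of $\Lambda_k$.

For $p=2$ take $F_0=\mu^2$. For $p=3$ take $F_0=|\mu+s_0/2|^3+W_{2s_0,s_0/2}(\mu)^3$. The latter satisfies the requirement by (7), because $|\mu+s_0/2|\ge W_{2s_0,-s_0/2}(\mu)$, with equality for $|\mu|\le s_0/2$.

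To obtain $F_k$, add to $F_{k-1}$ the $2r_k$ parabolic terms given by Lemma 4.1 with $a=s_{k-1}$, $N=N_{k-1}^{p-1}$ and $r=r_k$. Write $\mu=t+\theta$ with $t\in a\mathbb Z$ and $|\theta|\le a/2$. By induction and (8),

$$F_k(\mu)\ge\gamma_k+N_k\,\omega(s_{k-1})\min_{|i|\le r_k}(\theta-is_k)^2$$

for an explicit constant $\gamma_k$, with equality if $t\in\Lambda_{k-1}$. We have $N_k\omega(s_{k-1})=N_k^{p-1}\omega(s_k)$, and the last minimum is at least $W_{s_k,0}(\mu)^2$. This proves (10). If $\mu$ is within $s_k/2$ of $t+is_k$, where $t\in\Lambda_{k-1}$ and $|i|\le r_k$, then $|\mu-t|\le(r_k+\frac12)s_k\le a/2$. In that case both estimates are equalities.

Thus $\min F_K=\gamma_K$, and every $t=\sum_k i_ks_k\in\Lambda_K$ is a minimizer. Modulo $q_k$, we have $s_j\equiv0$ for $j<k$, while $s_k$ is invertible. Moreover, $i_k$ ranges over more than $q_k$ consecutive integers. Choosing $i_K,i_{K-1},\dots,i_1$ in this order therefore gives any prescribed residues.

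The size bounds follow from (9), which gives $N_k\le4K^2q$ for $p=2$ and $\log N_k=O(2^k\log q)$ for $p=3$. $\square$

The next lemma evaluates a periodic predicate at integer points.

**Lemma 4.3** *Let $f:\mathbb Z\to\{0,1\}$ have integer period $Q\ge3$, and put $\alpha=Q/(Q+1)$. There are $2Q$ explicit waves of period $\alpha$ and an explicit constant $\kappa$ such that the squares of these waves sum to $\kappa+(2\alpha^2/Q)f(t)$ at every integer $t$.*

**Proof.** Let $g:\mathbb Z\to\mathbb R$ have period $Q$, with $g(i)=(i/Q-1/2)^2$ for $0\le i\le Q$. Since $1/\alpha=1+1/Q$, the wave with period $\alpha$ and offset $\alpha(j/Q+1/2)$ has square $\alpha^2g(t-j)$ at an integer $t$. For $j=0,\dots,Q-1$, take this wave

$$m_j=2+2f(j)-f(j-1)-f(j+1)\ge0$$

times. Then $\sum_j m_j=2Q$. Direct calculation gives

$$2g(i)-g(i-1)-g(i+1)=\begin{cases}2/Q-2/Q^2&\text{if } Q\mid i,\\-2/Q^2&\text{otherwise.}\end{cases}$$

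Shifting the index of summation modulo $Q$, we obtain

$$\sum_jm_jg(t-j)=2\sum_jg(j)-\frac2{Q^2}\sum_jf(j)+\frac2Qf(t).\qquad\square$$

**Lemma 4.4** *Fix $w$. From a constraint system of arity $w$ one can compute a wave sum $F$ of exponent $p$ and a rational number $\Gamma$ such that*

$$(11)\qquad \Gamma+8mU-\tfrac14\le\min F\le\Gamma+8mU+2m .$$

*The time is polynomial in $K,B,m$ if $p=2$, and polynomial in $2^K,B,m$ if $p=3$. If $p=2$, all periods are at most $(4K^2q)^K$, where $q=O(B+K^2)$.*

**Proof.** Let $q_1<\dots<q_K=q$ be the first $K$ primes above $\max\{B,2K+1\}$. Chebyshev's estimates give $q=O(B+K^2)$. An integer $t$ encodes the assignment that gives variable $k$ the value $(t\bmod q_k)\bmod B$. Let $U(t)$ be the number of constraints it violates.

For each constraint, the indicator $f(t)$ of its violation has a period $Q$ with $3\le Q\le q^w$. Lemma 4.3 provides $2Q$ parabolic terms whose sum on the integers is a constant plus a multiple of $f$. The coefficient $2\omega(\alpha)\alpha^2/Q$ lies in $[1/Q,2]$. Repeat these terms until the coefficient lies in $[8m,8m+2]$.

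Let $G$ be the resulting sum over all constraints. It has $M\le16m^2q^{2w}$ terms, and for an explicit constant $\kappa'$,

$$8mU(t)\le G(t)-\kappa'\le8mU(t)+2m\qquad(t\in\mathbb Z).$$

Each term is Lipschitz with constant 3. Form $F$ by adding $G$ and $9M^2$ copies of $\omega(1)W_{1,0}^2$ to the wave sum of Lemma 4.2. Let $\Gamma$ be the sum of $\gamma_K$, $\kappa'$, and the constants that these additions introduce through (7).

If $\mu=t+\theta$ with $t\in\mathbb Z$ and $|\theta|\le1/2$, then

$$F(\mu)\ge\Gamma+8mU(t)-3M|\theta|+9M^2\theta^2\ge\Gamma+8mU-\tfrac14 .$$

For the upper bound, evaluate $F$ at an integer minimizer from Lemma 4.2 that encodes an optimal assignment. $\square$

## 5 Hardness of $P_p$

Apply Lemma 3.1 with $\delta=1/4$ to the wave sum of Lemma 4.4. We call the result the *encoded instance*, and denote its optimal value by $V^*$. By (11),

$$(12)\qquad \Gamma+8mU-\tfrac12\le V^*\le\Gamma+8mU+2m+\tfrac14 .$$

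Consequently, *any feasible solution of value $V\le V^*+1$ determines $U$*, as the integer nearest to $(V-\Gamma)/(8m)$.

**Theorem 5.1** *Given an apportionment instance and a rational $V$, it is NP-complete to decide whether some $x\in S$ has $\mathrm{var}(x)\le V$.*

**Proof.** A feasible $x$ is a certificate of polynomial length. For hardness, encode MAX CUT with $p=2$. By (12), for any integer $U_0$ we have $U\le U_0$ if and only if $V^*\le\Gamma+8mU_0+4m$. $\square$

We next consider other measures of inequality. In an apportionment instance put

$$T^*=c\Big/\sum_e a_e^{-1},\qquad y_e=h_e(x(e))/T^*.$$

Thus $y_e$ is the number of seats of state $e$ divided by its exact quota. Let $\bar y=\sum_e y_e/n$. For a fixed function $\varphi:(0,\infty)\to\mathbb R$, we consider two types of index.

(a) $I(y)=\sigma_2\big((\varphi(y_e))_e\big)^2$, where $\varphi$ is monotone, is $C^2$ near 1, and has $\varphi'(1)\ne0$.

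(b) $I(y)=\sum_e\varphi(y_e/\bar y)$, where $\varphi$ is convex, is $C^3$ near 1, and has $\varphi(1)=0$ and $\varphi''(1)>0$.

Type (a) includes the variance of district sizes, with $\varphi(y)=1/y$, and the variance of logarithms. Up to strictly monotone transformations, type (b) includes the coefficient of variation, Jain's index, the generalized entropy indices (among them Theil's), and Atkinson's indices with a fixed finite positive parameter.

**Theorem 5.2** *For every fixed index of type (a) or (b), finding an apportionment that minimizes it is NP-hard.*

**Proof.** For every feasible $x$, the number $T^*$ is a weighted mean of the profits. Hence $\min y\le1\le\max y$. Write $\rho=\rho(y)$. We claim that there are constants $\kappa,C>0$, depending only on $\varphi$, such that

$$(13)\qquad \kappa I(y)\ge\min\{\rho,1\}^2/C,$$

$$(14)\qquad |\kappa I(y)-\sigma_2(y)^2|\le Cn\rho^3\quad\text{if }\rho\le1/C .$$

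In case (a), take $\kappa=\varphi'(1)^{-2}$. Some $y_e$ is at distance at least $\rho/2$ from 1, and another lies weakly on the other side of 1. Monotonicity and (5) give (13). Since $\varphi(y_e)=\varphi(1)+\varphi'(1)(y_e-1)+O(\rho^2)$, (5) also gives (14).

In case (b), take $\kappa=2/\varphi''(1)$. Subtracting the tangent at 1 from $\varphi$ does not change $I$, so we may assume $\varphi'(1)=0$ and $\varphi\ge0$. As $\max y/\min y\ge1+\rho$, some $y_e/\bar y$ differs from 1 by at least $\min\{\rho,1\}/4$. Convexity gives (13). Taylor's formula and $\bar y=1+O(\rho)$ give (14).

Now encode MAX CUT with $p=2$, taking $T\ge C'n^3R^3$ in Lemma 3.1 for a large constant $C'$. By part (ii) of that lemma, $T/2\le T^*\le2T$, and some feasible solution has $\rho\le4R/T$. By (5), (13) and (14), every minimizer of $I$ and every minimizer of the variance then has $\rho=O(\sqrt nR/T)$. Apply (14) to both and multiply by $(T^*)^2$. This shows that a minimizer $x$ of $I$ satisfies

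$$\mathrm{var}(x)\le V^*+O(n^{5/2}R^3/T)\le V^*+1 .$$

It therefore determines $U$. $\square$

The reduction also bears on the factor $\epsilon^{-1/2}$ in Katoh's scheme.

**Theorem 5.3** *Suppose that $P_2$ on apportionment instances has an $\epsilon$-approximation scheme with running time $L^{O(1)}g(1/\epsilon)$.*

(i) *If $g(y)=y^\tau$ with $\tau>0$, then for all fixed $w$ and $\eta>0$, MAX $w$-SAT with $v$ variables and $m$ clauses can be solved in time $2^{(2\tau+\eta)v}(v+m)^{O(1)}$.*

(ii) *If $g(y)=y^{o(1)}$ effectively, meaning that $g(y)\le y^{1/K}+f(K)$ for all $K$ and some computable $f$, then $\mathrm{FPT}=\mathrm{W}[1]$.*

**Proof.** In the encoded instance $V^*\le F(0)+\frac14\le n(4K^2q)^{2K}$. Thus the scheme determines $U$ when

$$(15)\qquad 1/\epsilon=n(4K^2q)^{2K}.$$

For (i), fix $C\ge2$ and use the standard grouping of the variables into $K=\lceil v/j\rceil$ blocks of at most $j=\lceil C\log_2v\rceil$ variables. This gives a constraint system of arity $w$ with $B=2^j$ and $q=O(B)$. Its encoding has polynomial length, and

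$$K\log_2(4K^2q)\le(v/j+1)(j+2\log_2v+O(1))\le(1+2/C+o(1))v.$$

Choosing $C$ large proves (i).

For (ii), encode the clique problem. Then (15) is $(B+K)^{O(K)}$, so $g(1/\epsilon)\le(B+K)^{O(1)}+f(K)$. $\square$

By (i), any exponent $\tau<1/2$ would improve on exhaustive search for MAX $w$-SAT by an exponential factor independent of $w$. We state this only as a reduction. We do not assume the exponential time hypothesis, since subexponential algorithms for 3-SAT have recently been announced (see [9, footnote 2]).

**Theorem 5.4** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, problem $P_3$ has no polynomial time algorithm, even on apportionment instances.*

**Proof.** By Lemma 4.4 and (12), such an algorithm would solve the clique problem in time polynomial in $2^K$ and $B$. $\square$

For $p<2$ the confining term can be made almost constant, so exact cancellation is not needed.

**Theorem 5.5** *For every fixed rational $p$ with $1\le p<2$, problem $P_p$ is NP-hard on apportionment instances.*

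**Proof.** Take a graph with vertices $1,\dots,v$ and $m\ge1$ edges, and let $U$ be the least number of uncut edges. For a large even constant $C$, put $M=Cm^3$ and $q=C(Mv+m)$. Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$. The function

$$Z_{\xi,\beta}(\mu)=\langle(1+\xi)\mu-\beta\rangle/(1+\xi)$$

is a wave for every $\xi\ge0$. Define

$$G=MZ_{0,0}^p+M\sum_{i=1}^vZ_{2q^{-i},\,0}^p+\sum_{\text{edges }ij}Z_{q^{-i}+q^{-j},\,1/2}^p .$$

For an optimal cut $z\in\{0,1\}^v$, let $t=\sum_i z_iq^i/2$. This is an integer in $[0,q^v]$, and $tq^{-i}$ is within $1/q$ of $z_i/2$ modulo 1. Hence $G(t)\le2^{-p}U+2/C$.

Conversely, suppose $G(\mu)\le m$, and put $\zeta=(m/M)^{1/2}$. The terms with multiplicity $M$ give $\langle\mu\rangle\le\zeta$ and $\langle2\mu q^{-i}\rangle\le3\zeta$. Thus $\mu q^{-i}$ is within $3\zeta/2$ of $z_i/2$ modulo 1, for some $z\in\{0,1\}^v$. Each edge left uncut by $z$ contributes at least $((\frac12-4\zeta)/(1+2/q))^p$. Therefore $G(\mu)\ge2^{-p}U-O(C^{-1/2})$. This bound is trivial when $G(\mu)>m$.

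Let $H=(Cq^{2v})^{\lceil1/(2-p)\rceil}$ and $F_0=|\mu+H|^p+W_{4H,H}(\mu)^p$. The two distances in $F_0$ sum to at least $2H$, so $F_0\ge2H^p$ everywhere. At the integer $t$ above,

$$F_0(t)=(H+t)^p+(H-t)^p\le2(H^2+t^2)^{p/2}\le2H^p+2H^{p-2}t^2\le2H^p+2/C.$$

For large $C$, the minimum of the wave sum $F_0+G$ is therefore within $1/100$ of $2H^p+2^{-p}U$. Apply Lemma 3.1 with $\delta=1/100$. Since $2^{-p}>1/4$, numerical evaluation of any solution within $1/100$ of the optimum determines $U$. $\square$

The reductions for Theorems 5.1 and 5.5 tolerate a constant additive error, and the optimal values are at most $2^{O(L)}$. Hence for $1\le p\le2$ it is already NP-hard to find an $\epsilon$-approximate solution with $\log(1/\epsilon)=O(L)$.

## 6 The Outline of an Algorithm for $p>2$

We return to general instances of (1) and (2). The algorithm fixes the activities in decreasing order of slope. Each round branches into polynomially many cases, and we shall show that $O(\log L)$ rounds suffice. Unless stated otherwise, the lemmas hold for all rational $p\ge2$.

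Let $\psi(y)=\mathrm{sgn}(y)|y|^{p-1}$. For $p>2$ and $Y=\max\{|y|,|y'|\}$,

$$(16)\qquad \tfrac12|y-y'|\,Y^{p-2}\le|\psi(y)-\psi(y')|\le(p-1)|y-y'|\,Y^{p-2}.$$

The upper bound follows from the mean value theorem. For the lower bound, normalize to $y=1\ge|y'|$ and note that $1-\psi(y')\ge(1-y')/2$.

Fix a value $\mu^*$ that occurs in an optimal pair for (4). A *unit* is a pair $(e,j)$ with $j$ an integer and $l(e)<j\le u(e)$. Its cost at $\mu$ is

$$|h_e(j)-\mu|^p-|h_e(j-1)-\mu|^p,$$

which increases strictly with $j$. Order the units by their cost at $\mu^*$, breaking ties by a fixed order of $E$. Let $x^*$ be obtained from $l$ by adding the first $c-\sum_e l(e)$ units. Then $x^*$ minimizes (4) for $\mu=\mu^*$, and so it is optimal for $P_p$. With $y_e=h_e(x^*(e))-\mu^*$, optimality in $\mu$ gives

$$(17)\qquad \sum_{e\in E}\psi(y_e)=0 .$$

**Lemma 6.1** *Given a nonempty set $Z$ of units, one can list $O(|Z|^3)$ subsets of $Z$, in time polynomial in $L$ and $|Z|$, so that one of them consists exactly of the units of $Z$ used by $x^*$.*

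**Proof.** Since $p$ is a fixed rational, the comparison of two costs is a formula in $\mu$ and boundedly many auxiliary real variables. It involves boundedly many polynomials of bounded degree. Cylindrical algebraic decomposition [2, Chapter 11] expresses the solution set of such a formula, in polynomial time, as $O(1)$ points and intervals with algebraic endpoints of bounded degree.

Sorting all endpoints yields the $O(|Z|^2)$ orders that $Z$ can have as $\mu$ varies. The required set is an initial segment of one of these orders. $\square$

We use this lemma in two ways. Applied to the first and last unit of each activity, it lists $n^{O(1)}$ possibilities for which coordinates of $x^*$ are at their lower and upper bounds. Also, if some coordinates of $x^*$ are known to lie in given intervals of length at most $Y$, where $Y\ge1$, it lists $(nY)^{O(1)}$ possibilities for these coordinates jointly.

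Let $x^\circ$ minimize $\rho(h(x))$ over $S$, and let $d$ be the minimum. Both can be computed in polynomial time [7], [13]. If $d=0$, then $x^\circ$ is optimal for $P_p$, so assume $d>0$.

**Lemma 6.2** *We have $\max_e|y_e|\ge d/2$, and $|x^*(e)-x^\circ(e)|\le3nd/a_e$ for all $e$.*

**Proof.** The first claim follows from $\rho(h(x^*))\ge d$. By (5) and optimality, $\rho(h(x^*))\le2\sigma_p(h(x^\circ))\le2nd$. The two allocations have the same sum and each $h_e$ is increasing, so the intervals spanned by $h(x^*)$ and $h(x^\circ)$ intersect. Any two of their entries therefore differ by at most $2nd+d$. $\square$

This restricts the activities of large slope. To treat the others, let $A\ne\emptyset$ be a set of activities with $l(e)<x^*(e)<u(e)$, and suppose that $x^*$ is known outside $A$. Put

$$\alpha=\min_{e\in A}a_e,\qquad \pi_e=(\alpha/a_e)^{1/(p-1)}\quad(e\in A).$$

We relax integrality and the bounds on $A$. For $e\in A$ define

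$$(18)\qquad \hat y_e(\mu)=\pi_ez(\mu),\qquad \hat x_e(\mu)=\frac{\hat y_e(\mu)+\mu-b_e}{a_e},$$

where $z(\mu)$ is determined by $\sum_{e\in A}\hat x_e(\mu)=c-\sum_{e\notin A}x^*(e)$. The function $z$ is affine, with slope

$$(19)\qquad -\frac{\sum_{e\in A}1/a_e}{\sum_{e\in A}\pi_e/a_e}\in[-n,-1].$$

For $e\notin A$ let $\hat y_e(\mu)=h_e(x^*(e))-\mu$. Every term of

$$\Psi(\mu)=\sum_{e\in E}\psi(\hat y_e(\mu))$$

decreases strictly from $+\infty$ to $-\infty$. Let $\hat\mu$ be the unique zero of $\Psi$.

**Lemma 6.3** *For every $e\in A$,*

$$(20)\qquad |y_e-\hat y_e(\mu^*)|\le na_e,\qquad |x^*(e)-\hat x_e(\hat\mu)|\le n+n|\mu^*-\hat\mu|/a_e .$$

**Proof.** The strictly convex function $\xi\mapsto|h_e(\xi)-\mu^*|^p$ has derivative $p\alpha\psi(z(\mu^*))$ at $\xi=\hat x_e(\mu^*)$. This value is the same for all $e\in A$.

Let $\Delta_e=x^*(e)-\hat x_e(\mu^*)$. If $\Delta_e\ge1$ and $\Delta_f\le-1$ for some $e,f\in A$, then moving one unit from $e$ to $f$ is feasible and strictly lowers the cost. Hence either all $\Delta_e<1$ or all $\Delta_e>-1$. Since they sum to zero, $|\Delta_e|\le n$. This proves the first bound. The second follows because, by (18) and (19), the slope of $\hat x_e$ has absolute value at most $n/a_e$. $\square$

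The next lemma is the step that needs $p>2$. Put $\nu=(p-2)/(p-1)$.

**Lemma 6.4** *Let $p>2$, and suppose that $a_e\le t\le d/(4n)$ for all $e\in A$. Then*

$$(21)\qquad |\mu^*-\hat\mu|\le n^{C_p}\,t\,\max\{\alpha/t,\ t/d\}^{\nu},$$

*where $C_p$ is a positive integer depending only on $p$.*

**Proof.** Let $D=\max_{e\in E}|\hat y_e(\mu^*)|$. By Lemma 6.2 and (20), $D\ge d/2-nt\ge d/4$. The maximum is attained either outside $A$ or at an activity with $\pi_e=1$. In both cases the corresponding $\hat y_e$ has slope at most $-1$. Since all terms of $\Psi$ decrease, (16) gives

$$|\Psi(\mu^*)|=|\Psi(\mu^*)-\Psi(\hat\mu)|\ge\tfrac12|\mu^*-\hat\mu|\,D^{p-2}.$$

On the other hand, $\hat y_e(\mu^*)=y_e$ outside $A$, and $|\hat y_e(\mu^*)|\le\pi_eD$ on $A$. By (16), (17) and (20),

$$|\Psi(\mu^*)|\le(p-1)\sum_{e\in A}na_e(\pi_eD+na_e)^{p-2}.$$

Combining these bounds with $D\ge d/4$, we obtain

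$$|\mu^*-\hat\mu|\le2(p-1)\,n\,(8n)^{p-2}\sum_{e\in A}a_e\max\{\pi_e,\ a_e/d\}^{p-2}.$$

Finally, $0<\nu<1$ and $\nu\le p-2$ imply

$$a_e\pi_e^{p-2}=a_e^{1-\nu}\alpha^\nu\le t(\alpha/t)^\nu,\qquad a_e(a_e/d)^{p-2}\le t(t/d)^\nu.$$

As $n\ge2$, the remaining factors are bounded by a power of $n$. $\square$

## 7 Description of the Algorithm

Below, to *branch* means to continue separately with each possibility listed by Lemma 6.1. All intervals are intersected with $[l(e),u(e)]$, and inconsistent branches are discarded. The set of activities not yet fixed is $A$.

**Procedure LIST**

*Input:* An instance of $P_p$, where $p>2$.

*Output:* A list of feasible solutions containing an optimal one.

**Step 1:** Compute $x^\circ$ and $d$. If $d=0$, output $x^\circ$ and halt.

**Step 2:** Branch on which activities are at their lower or upper bounds, and fix those activities.

**Step 3:** Let $t$ be the largest integral power of 2 not exceeding $d/(4n)$. Branch on the values of all $e\in A$ with $a_e>t$, using the intervals of radius $24n^2$ about $x^\circ(e)$, and fix them.

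**Step 4:** If $A=\emptyset$, output the allocation if it is feasible, and end this branch. Otherwise let $t'$ be the largest integral power of 2 not exceeding $\frac t2\max\{\alpha/t,t/d\}^\nu$.

**Step 5:** For each $e\in A$ with $a_e>t'$, compute $\hat x_e(\hat\mu)$ with error at most 1, using the values fixed so far in place of $x^*$. Branch on these activities, using intervals of radius $6n^{C_p+1}$ about the computed values, and fix them. Set $t=t'$ and return to Step 4. $\square$

**Theorem 7.1** *Fix a rational $p>2$. For instances given by (1) and (2), LIST outputs a list containing an optimal solution of $P_p$ in time*

$$(22)\qquad n^{O(\log L)}L^{O(1)}.$$

*If $p$ is an integer, $P_p$ can be solved exactly within this bound. Otherwise, for $0<\epsilon<1$, an $\epsilon$-approximate solution can be found in time $n^{O(\log L)}(L+\log(1/\epsilon))^{O(1)}$.*

**Proof.** We first show that some branch agrees with $x^*$ throughout. After Step 2, some branch has fixed exactly the coordinates of $x^*$ that are at a bound. In Step 3 we have $t>d/(8n)$, so the intervals contain $x^*(e)$ by Lemma 6.2.

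Whenever Step 5 is reached on this branch, Lemma 6.4 applies and gives $|\mu^*-\hat\mu|\le4n^{C_p}t'$. For $a_e>t'$, (20) then gives

$$|x^*(e)-\hat x_e(\hat\mu)|\le n+4n^{C_p+1}.$$

Thus these intervals also contain $x^*(e)$. By Lemma 6.1 and induction, $x^*$ is output.

Next we bound the number of rounds on an arbitrary branch. Activities are fixed in decreasing order of slope, so $\alpha$ does not change while $A\ne\emptyset$. Put

$$k_1=\log_2(d/t)\ge2,\qquad k_2=\log_2(t/\alpha)\ge0.$$

Their sum is $\log_2(d/\alpha)=O(L)$. Each round increases $k_1$, and decreases $k_2$, by at least $1+\nu\min\{k_1,k_2\}$. While $k_1\le k_2$, the number $k_1$ grows by a factor of at least $1+\nu$. Afterwards $k_2$ is replaced by at most $(1-\nu)k_2-1$. Once $k_2<0$, the set $A$ is empty. Hence there are $O(\log L)$ rounds, each with $n^{O(1)}$ branches.

It remains to check that Step 5 takes polynomial time on each branch. The zero $\hat\mu$ lies between the least and greatest zeros of the functions $\hat y_e$. These zeros are rationals of polynomial length. The functions $\Psi$ and $\hat x_e$ can be evaluated to polynomially many bits in polynomial time, since the denominator in (19) is at least $1/\alpha$. By (16) and (19),

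$$|\Psi(\mu)|\ge2^{1-p}|\mu-\hat\mu|^{p-1}.$$

An approximate evaluation therefore either determines the sign of $\Psi(\mu)$ or certifies that $\mu$ is close to $\hat\mu$. Bisection finds $\hat\mu$ within $\alpha/(2n)$ in polynomial time. This suffices, because $\hat x_e$ has slope at most $n/\alpha$ in absolute value. This proves (22).

For integer $p$, we compare the listed solutions exactly. Given $x$, the optimal center is the zero of the increasing function $\sum_e\psi(\mu-h_e(x(e)))$. Between consecutive profits, this function is a rational polynomial of degree at most $p-1$. The center and the value of $x$ are thus algebraic numbers of bounded degree and polynomial length. Such numbers can be computed and compared in polynomial time [2].

For other rational $p$, approximate each value by one-dimensional convex minimization. Every value is at least $(d/2)^p\ge2^{-O(L)}$, so $O(L+\log(1/\epsilon))$ bits of absolute accuracy suffice. $\square$

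In particular, $P_p$ is not NP-hard for any integer $p\ge3$ unless all of NP has quasi-polynomial time algorithms.

For $p=2$ the contraction in (21) disappears. A single round still gives the following result. It shows that, unless $\mathrm P=\mathrm{NP}$, the hardness in Theorem 5.1 requires slopes of very different magnitudes, and not merely a large amount of resource.

**Theorem 7.2** *For instances given by (1) and (2), the minimum variance problem can be solved exactly in time polynomial in $L$ and $\max_e a_e/\min_e a_e$.*

**Proof.** Perform Steps 1 and 2, and consider the branch that agrees with $x^*$. If $A=\emptyset$, then $x^*$ is already determined. Otherwise $\Psi$ is affine with slope at most $-1$. By (17) and (20),

$$|\mu^*-\hat\mu|\le|\Psi(\mu^*)|\le n^2\max_e a_e.$$

By (20), every remaining coordinate of $x^*$ is within $n+n^3\max_e a_e/\min_e a_e$ of the rational number $\hat x_e(\hat\mu)$. Apply Lemma 6.1 to intervals of this radius on every branch, and choose a feasible candidate of least variance. $\square$
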